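# Strategic Data Sharing between Many Competitors Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsoy and Konstantinov (2023) proved that two competing firms share data according to a threshold rule, and that less similar products and harder learning tasks both encourage sharing. For many firms, they proposed a sequential coalition game and observed the same trends in simulations. We show that, in the worst case, neither the simple rule nor the trends extend to this game. For every fixed rational substitutability $\gamma\in(0,1)$ and learning exponent $\beta\in(0,1]$, it is PSPACE-hard to decide from the dataset sizes, written in binary, whether the two largest firms share data. Moreover, in suitably constructed markets, the number of coalitions follows any pattern given by a Boolean circuit as $\gamma$ or $\beta$ moves along a fine grid. With $m$ firms, it can rise and fall $2^{m^{\Omega(1)}}$ times. Both results hold under Cournot and Bertrand competition, for backward induction with any history-independent tie-breaking.

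## 1 Introduction

A firm that pools training data with a rival improves both its own model and the rival's. Tsoy and Konstantinov (2023) captured this trade-off in a model with very few ingredients. Demand is linear and symmetric, all firms have the same power-law learning curve, and all data come from one distribution. A firm is therefore described by a single number, the size of its dataset.

With two firms, they obtain a complete answer. A firm wants to share exactly when its rival's fraction of the data exceeds a threshold, and the threshold falls as products become less similar or the task becomes harder. With more firms, they let the largest remaining firm propose coalitions and solve the game by exhaustive backward induction for up to five firms. In their experiments, the mean coalition size responds to both parameters as it does in a duopoly.

Since firms are ordered on a line and coalition partners earn equal profits, one might expect a threshold description for any number of firms, with a monotonicity theorem to match. We show that both expectations fail.

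**Our contributions** We construct markets whose coalition formation simulates any game of quantified subset sum. This gives two results.

- For all fixed rational $\gamma\in(0,1)$ and $\beta\in(0,1]$, it is PSPACE-hard to decide whether the two largest firms share data, or to compute the average coalition size, when dataset sizes are written in binary (Theorem 1).
- Just below any such parameter values, some market of polynomial size realizes any circuit-described pattern of sharing and non-sharing as $\gamma$ or $\beta$ decreases (Theorem 2).

We use the original demand, costs and negotiation protocol. Only the number of firms and their dataset sizes are chosen by us.

## 2 Related work

**Data sharing between competitors** The closest work is Tsoy and Konstantinov (2023), whose game we study. Tang et al. (2026) consider fractional exchanges when accuracy determines market shares. They prove existence and non-existence results for the core, and APX-hardness of the program that they use to construct a core outcome. Colin-Mourre et al. (2026) design Pareto-optimal and strategyproof sharing contracts. Song et al. (2025) and Akrami and Chaudhury (2026) study the complexity of stable exchanges when agents have individual valuations of each other's data. To our knowledge, no hardness result was known for the game of Tsoy and Konstantinov, which has no individual valuations in which to encode an instance.

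**Coalition formation** Bloch (1995, 1996) introduced sequential formation of associations in oligopoly and analyzed it for symmetric firms. Our Lemma 3 adapts the top-coalition argument of Farrell and Scotchmer (1988) to externalities. In our construction, a move is attractive only if the next leader will refrain from a similar move. This logic appears in the folklore puzzle of the lions and the sheep, and in the self-enforcing coalitions of Acemoglu et al. (2008).

**Complexity of sequential games** Subgame perfect equilibria are PSPACE-hard to compute in scheduling and congestion games (Paes Leme et al., 2012), matching (Kawase et al., 2018) and voting (Elkind, 2026). Those reductions choose the players' preferences or action sets. Here every leader may invite any subset of the remaining firms, so incentives must enforce even the rules of the simulated game. We reduce from quantified subset sum (Travers, 2006), viewed as a game as in Fearnley and Jurdziński (2013).

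## 3 Data-sharing problem

This section recalls the model of Tsoy and Konstantinov (2023).

### 3.1 Market and data impact models

Firms $F_1,\dots,F_m$ have dataset sizes $n_1\ge\dots\ge n_m$. The *size* of a set $S$ of firms is $n(S)=\sum_{F_i\in S}n_i$, and $|S|$ is its number of members. The firms split into coalitions that pool their data. A firm $F_i$ in coalition $S$ has *error* $e_i=e(S)=n(S)^{-\beta}$ and marginal cost $c_i=a+be_i$, where $a<1$ and $b>0$ are fixed. The firms then compete in quantities (Cournot) or prices (Bertrand), with inverse demand $p_i=1-q_i-\gamma\sum_{k\ne i}q_k$ and $\gamma\in(0,1)$.

**Lemma 1.** *If all firms produce, the profit of $F_i$ is a strictly increasing function of its payoff*
$$\pi_i=\sum_{k=1}^m e_k-Me_i,$$
*where*
$$M_{\rm Cournot}=m-1+\frac2\gamma,\qquad M_{\rm Bertrand}=m+\frac{2(1-\gamma)}{\gamma}+\frac{1-\gamma}{1+\gamma(m-2)}.$$

In both cases $m<M<m+2/\gamma$ and $\partial M/\partial\gamma<0$. Multiplying all sizes by a common factor preserves payoff comparisons. We may therefore work with rational sizes and scale them at the end, so that they are integers and all firms produce under every partition.

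### 3.2 Collaboration scheme

The remaining firm with the smallest index is the *leader*. It offers a coalition of remaining firms that includes itself, and the invited firms answer in order. If all accept, the coalition leaves the game. Otherwise the leader makes an offer that it has not made before. The singleton offer always succeeds.

An *equilibrium* is a pure subgame perfect equilibrium in which actions depend only on the remaining firms, the current leader's rejected offers, and the current offer. Backward induction with any history-independent tie-breaking produces one, since departed coalitions add a constant to all remaining payoffs. The *average coalition size*, measured in firms, is $m$ divided by the number of coalitions.

## 4 Example markets that simulate games

### 4.1 Counter games

A *counter game* consists of integers $r,\ell\ge2$ and sets $C_1=\{0\},C_2,\dots,C_\ell$. Each set contains one or two integers of absolute value below $2^r$. Two players alternate, starting at position $(1,0)$. A move from $(j,\sigma)$ with $j\le\ell$ picks $c\in C_j$ and goes to $(j+1,\sigma+c)$. For $j<\ell$ the move is legal if $0\le\sigma+c<2^r$. For $j=\ell$ it is legal if $\sigma+c=0$. A player with no legal move loses.

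Our market has one level of firms per round, with much smaller datasets at each successive level. A leader has three reasonable choices. It can absorb the next level, leave a *default* state, or leave a *game* state that encodes a move. It slightly prefers a game state, but only if the next leader will respond with the default. This is the recursion that defines winning positions.

A third type, the *hazard* states, forces the leader to recruit half of the digit firms two levels below. The digit firms that it spares record the counter.

### 4.2 Scales

Choose large integers $A_0$ and then $A_1$, depending only on $\beta$ and $\gamma$. Put
$$\alpha=\frac1{10r(r+3)},\quad s=\frac{A_0}{\alpha^2},\quad Q=\ell s,\quad m=Q^{A_1},\quad \delta=2^{-r}m^{-5(\ell+1)}.$$
A quantity is *negligible* if its absolute value is at most $Q^{O(1)}m^{-\beta/2}$, where the exponent is independent of $A_1$ and of the counter game. We write $X\approx Y$ if $X-Y$ is negligible. We use a constant number of such estimates, each uniform over the levels, and take $A_1$ so large that all their errors are below $Q^{-3}$.

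The types game, hazard and default have parameters
$$(s_G,u_G)=(s,1),\quad (s_H,u_H)=\Big(s+1,\,1+\tfrac1{4s}\Big),\quad (s_D,u_D)=\Big(s+2,\,(1+\tfrac2s)^{1/(1+\beta)}\Big).$$
Note that $s_Du_D^{-\beta}=su_D$.

Suppose that $\nu$ firms of total size $Z$ could form one coalition. If instead $k$ of them, of total size $y$, form a separate coalition, the payoff of the others changes by
$$\Phi_\nu(Z;k,y)=ky^{-\beta}-(M-\nu+k)(Z-y)^{-\beta}+(M-\nu)Z^{-\beta}.$$
Set $x_{\ell+1}=y_{\ell+1}=k_{\ell+1}=1$ and $k_j=s+2$ for $j\le\ell$. Set $\nu_0=s+r+1$ and $\nu_j=s+k_{j+1}$ for $j\ge1$.

**Lemma 2.** *There are rationals $Z_0,\dots,Z_\ell$ and $y_2,\dots,y_\ell$ such that, with $x_0=Z_0$ and $x_j=Z_j-y_{j+1}$ for $1\le j\le\ell$,*
$$\Phi_{\nu_j}(Z_j;s,x_{j+1})\in(3\delta^2,4\delta^2)\qquad(0\le j<\ell),\tag{1}$$
$$\Phi_{\nu_j}(Z_j;k_{j+1},y_{j+1})\in(\delta^2,2\delta^2)\qquad(1\le j\le\ell).\tag{2}$$
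*Each of these values becomes negative if the first argument is lowered, or the last is raised, by at least $\delta$. Moreover, $1\le x_j\le M^{\ell+1}$, $y_j/x_j\approx u_D$ for $2\le j\le\ell$, and*
$$\beta M(x_{j+1}/x_j)^{1+\beta}\approx\begin{cases}s,&j<\ell,\\1,&j=\ell.\end{cases}\tag{3}$$
*For fixed rational $\beta,\gamma$, these numbers are computable in polynomial time.*

In particular, $(x_{j+1}/x_j)^\beta$ is negligible.

### 4.3 Firms and states

Let $r_j=r$ for $j<\ell$ and $r_\ell=0$. The market consists of $N=N_0\cup\dots\cup N_{\ell+1}$ and some padding firms. We write $N_{\ge j}$ and $N_{>j}$ for unions of levels.

- Level $N_{\ell+1}$ has one *bait* firm of size $1$ and $s-r-1$ *ballast* firms. Their size is the least integer $B$ with $B^\beta>2s$.
- For $2\le j\le\ell$, level $N_j$ has $s+2+r-r_j$ firms:
  - $2r$ *digits*, with values $1,2,\dots,2^{r-1}$ and $r$ zeros, where a digit of value $d$ has size $(r+3)\alpha x_j+(-1)^j\delta d$;
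  - $r+2$ *fillers* of size $\alpha x_j$;
  - one *$D$-head*, and one *$G$-head* for each $c\in C_j$, with sizes fixed below;
  - *$H$-heads* of size $(u_H-\frac{r+1}{10r})x_j$, which make up the rest. There are more than $r$ of them.
- Level $N_1$ has only a $G$-head for $c=0$ and $r$ digits of value zero, sized by the same formula.
- Level $N_0$ is $\{F_1\}$.
- The $m-|N|$ *padding* firms have sizes $\Lambda^{-1},\Lambda^{-2},\dots$, where $\Lambda$ is the least integer with $\Lambda^\beta>2M$.

A *core* of level $j\in\{1,\dots,\ell\}$ is a subset of $N_j$ of one of three types.

| Type | Members |
|---|---|
| $G$ | one $G$-head and any $r$ digits |
| $H$ | one $H$-head and any $r+1$ digits |
| $D$ | the $D$-head and all fillers |

A *state* of level $j$ and type $t$ consists of a core of that level and type, together with all of $N_{>j}$ except for $r_j$ digits of level $j+1$. We also call $\{\text{bait}\}$ the $D$-state of level $\ell+1$, and $\emptyset$ the $D$-state of level $\ell+2$. By counting, a state of type $t$ and level $j\le\ell$ has exactly $s_t$ more members than a $D$-state of level $j+1$.

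Let $n_j^*$ be the least size of a $D$-state of level $j$. For a state $R$ of level $j$, put $y(R)=n(R)-n^*_{j+1}$.

A $G$-state of level $j$ *encodes* a triple $(\sigma,c,\sigma')$. Here $c$ is the label of its head, and $\sigma,\sigma'$ are the total values of its digits of levels $j$ and $j+1$. If $j=\ell$, then $\sigma'=0$. Otherwise $\sigma'$ can be any integer in $[0,2^r)$. The *index* of the state is $z=(-1)^j(\sigma+c-\sigma')$.

We fix the remaining sizes, from level $\ell$ up to level $0$, by requiring
$$y(R)=x_j+\delta z\ \text{ for every }G\text{-state }R\text{ of level }j,\qquad n_j^*=n_{j+1}^*+y_j,\qquad n(N)=n_2^*+Z_0.\tag{4}$$
These conditions determine the $G$-heads, the $D$-heads and $F_1$, respectively. The first is consistent because the digits contribute exactly $(-1)^j\delta(\sigma-\sigma')$ plus a constant.

Since $n(N_{>j})/x_j$ is negligible, a core $U$ of type $t$ has $n(U)/x_j\approx u_t$. Every head has size at least $\frac34x_j$, and every firm of level $j$ has size between $\alpha x_j$ and $Q^{O(1)}x_j$. The second largest firm $F_2$ is the head of level $1$.

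### 4.4 Equilibrium behavior

Fix any equilibrium. For $R\subseteq N$, consider the subgame in which $R$ and all padding firms remain. Let $W(R)$ be the total error of the members of $R$ in its outcome. Up to a constant, the leader's payoff from forming $S\subseteq R$ is
$$v(S)=W(R\setminus S)-(M-|S|)e(S).$$

**Lemma 3.** *Padding firms always end up alone. If $R\subseteq N_{\ge j}$ meets $N_j$, then the coalition formed by its leader maximizes $v$ and contains $R\cap N_j$.*

Write $R^+$ for the part of $R$ that this coalition leaves behind. For $1\le j\le\ell$, a set $R\subseteq N_{\ge j}$ is *$j$-calm* if it meets $N_j$ and $R^+$ is a $D$-state of level $j+1$. For states we simply say *calm*. Define
$$W^*_{\ell+2}=0,\qquad W_j^*=W^*_{j+1}+k_jy_j^{-\beta},\qquad w_j(R)=x_j^\beta\big(W(R)-W^*_{j+1}\big).$$
The next lemma covers arbitrary sets of remaining firms, so it controls every deviation.

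**Lemma 4.** *Let $1\le j\le\ell$, $R\subseteq N_{\ge j}$, $U=R\cap N_j$ and $u=n(U)/x_j$.*

*(a) If $R$ is a $D$-state of level $j+1$, then $w_j(R)\approx0$. If $R$ is neither such a state nor $j$-calm, then $w_j(R)\le-2$.*

*(b) If $R$ is $j$-calm, one of the following holds:*

1. *$R$ is a state of some type $t$, and $W(R)=W^*_{j+1}+s_t\,y(R)^{-\beta}$;*
2. *$U$ is a core of some type $t$, and $w_j(R)\le s_tu_t^{-\beta}-\frac12$;*
3. *$u\ge1+\alpha/2$, and $w_j(R)\le s-1$.*

*(c) If $R$ is a state of level $j$, then $R^+$ is a $D$-state of level $j+1$ or $j+2$, or a calm $G$-state of level $j+1$. All $D$-states and $H$-states of level $j$ are calm.*

*(d) Let $j\ge2$. If $R$ is a $D$-state of level $j$, then $W(R)=W^*_{j+1}+k_jy(R)^{-\beta}$. Otherwise $W(R)\le W_j^*-x_j^{-\beta}/10$. This part also holds for $j=\ell+1$.*

**Lemma 5.** *No $G$-state with negative index is calm. A $G$-state of level $j$ with index zero, encoding $(\sigma,c,\sigma')$, is calm if and only if position $(j+1,\sigma')$ is losing for the player to move.*

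## 5 Predicting data sharing between many firms

The simulation gives our lower bound (see the proof in Section A.6).

**Theorem 1.** *Fix rational $\gamma\in(0,1)$ and $\beta\in(0,1]$, and either type of competition. Given dataset sizes in binary, the following problems are PSPACE-hard:*

1. *deciding whether $F_1$ and $F_2$ belong to the same equilibrium coalition;*
2. *computing the average coalition size in equilibrium.*

*Both remain hard on markets in which all equilibria give the same answer.*

**Discussion** Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently evaluable rule extends the duopoly threshold to many firms. Unless $\mathrm{NP}=\mathrm{PSPACE}$, the outcome does not even have efficiently checkable certificates in general. This holds however weak the competition is, provided that $\gamma>0$.

The choice of solution concept matters. In the same Cournot market, Tsoy and Konstantinov find a partition in the $\alpha$-core by comparing only $m$ candidates.

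## 6 Dependence on market conditions

We now ask whether lowering $\gamma$ or $\beta$ must encourage sharing (see the proof in Section A.7).

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\beta\in(0,1]$, and either type of competition. Let $\theta$ denote one of the two parameters. Let $f\colon\{0,\dots,2^p-1\}\to\{0,1\}$, $p\ge1$, be computed by a Boolean circuit with $g$ gates.*

*For every sufficiently small rational $h>0$, there are a market with $(p+g)^{O(1)}$ firms and an integer $K$ with the following property. For each $0\le i<2^p$, when $\theta$ is replaced by $\theta-ih$, every equilibrium has exactly $K+f(i)$ coalitions, and $F_1$ and $F_2$ share data if and only if $f(i)=0$.*

**Discussion** Take $f(i)=i\bmod2$. As products become steadily less similar, the two largest firms start and stop sharing $2^{m^{\Omega(1)}}$ times. The average coalition size oscillates with them. The same happens, in another market, as the task becomes steadily harder.

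This is compatible with the experiments of Tsoy and Konstantinov, which average over random markets. It shows that a theorem explaining those experiments needs assumptions on the datasets or on the number of firms.

## 7 Conclusion

With two firms, the data-sharing game has a monotone threshold solution. With many firms, the same game is PSPACE-hard to solve, and its response to either market parameter can follow any circuit-described pattern. Unequal dataset sizes suffice to produce both effects.

**Limitations and future work** Our markets use widely spread and exponentially precise dataset sizes. The oscillations of Theorem 2 occur in a narrow parameter window and change the number of coalitions by one. We therefore do not rule out efficient algorithms for unary sizes, random markets or approximate equilibria. We also do not claim that the general problem lies in PSPACE, since a play can contain exponentially many rejected offers.

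# Supplementary Material

Sections A.1–A.5 prove the lemmas, and Sections A.6–A.7 prove the theorems.

## A Proofs

### A.1 Proof of Lemma 1

In the Cournot game, the first-order conditions give
$$(2-\gamma)q_i=1-c_i-\gamma\sum_kq_k,\qquad \sum_kq_k=\frac{m-\sum_kc_k}{2+\gamma(m-1)},$$
and the profit is $q_i^2$. In the Bertrand game, with $\eta=1+\gamma(m-2)$, they give
$$(2\eta+\gamma)(p_i-c_i)=1-\gamma-(\eta+\gamma)c_i+\gamma\sum_kp_k,\qquad \sum_kp_k=\frac{(1-\gamma)m+\eta\sum_kc_k}{2+\gamma(m-3)},$$
and the profit is a positive multiple of $(p_i-c_i)^2$.

Substitute $c_k=a+be_k$. Then $q_i$, respectively $p_i-c_i$, is a positive multiple of $(M-m)(1-a)+b\pi_i$. This expression is positive once all errors are small. ∎

### A.2 Proof of Lemma 2

Let $1\le k\le\nu\le3s$. The function $\Phi_\nu$ increases in $Z$ and decreases in $y$. For $0<y<Z\le M^{\ell+1}$, differentiation gives
$$\min\{\partial_Z\Phi,\,-\partial_y\Phi\}\ge\beta kZ^{-1-\beta}\ge\beta M^{-2(\ell+1)}>4\delta.\tag{5}$$
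With $\rho=y/Z$,
$$y^\beta\Phi=k-k\Big(\frac{\rho}{1-\rho}\Big)^\beta-(M-\nu)\rho^\beta\big((1-\rho)^{-\beta}-1\big).\tag{6}$$
This is negative at $Z=2y$ and at least $1/2$ at $Z=My$.

Suppose that $0\le\Phi\le4\delta^2$ and $y\le M^{\ell+1}$. Since $(1-\rho)^{-\beta}-1\ge\beta\rho$, we have $\beta(M-\nu)\rho^{1+\beta}\le k$. Hence $\rho^\beta$ is negligible, and (6) yields
$$\beta M(y/Z)^{1+\beta}\approx k.\tag{7}$$

Choose $Z_\ell\in(2,M)$ satisfying (2). For $j=\ell-1,\dots,0$, choose $Z_j\in(2x_{j+1},Mx_{j+1})$ satisfying (1). If $j\ge1$, then $\Phi_{\nu_j}(Z_j;s+2,y)$ exceeds $3\delta^2$ at $y=x_{j+1}$. At $y=2x_{j+1}$ it is negative, because $y^\beta\Phi\approx s+2-2^{1+\beta}s$. So some $y_{j+1}\in(x_{j+1},2x_{j+1})$ satisfies (2). The target intervals are open, so all choices can be rational.

Equation (7) gives $x_j/Z_j\approx1$, relation (3), and $y_j/x_j\approx u_D$. Inequality (5) gives the sign changes. On each search interval, $\Phi$ has Lipschitz constant $O(M)$. Bisection therefore finds each number in polynomially many steps, using polynomially many bits of precision. ∎

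### A.3 Proof of Lemma 3

**Padding** We use induction on the number of remaining firms, starting at any node where a leader $F$ is about to make an offer. Suppose that its eventual coalition contains a padding firm $F'\ne F$. By induction, later leaders leave all padding firms alone. Every firm of $N$ has error at most $1$. Switching to the singleton offer thus raises the payoff of $F$ by at least
$$e(\{F'\})-m-Me(\{F\}).$$
This is positive because $e(\{F'\})>2M\max\{1,e(\{F\})\}$, a contradiction.

**Other firms** We use induction on $|R|$. Let $U=R\cap N_j$ and $v^*=\max v$. We claim that, whichever $S\subseteq R$ the leader forms, every firm in $R\setminus S$ receives strictly less than $v^*$.

A later coalition that avoids $U$ has less data than the leader alone. Its members therefore receive less than $v(S)$.

If $U\not\subseteq S$, the next coalition $S'$ contains $U\setminus S$, by induction. Put $T=S\cup S'$. Each of $S,S'$ holds at least a fraction $1/P$ of $n(T)$, for some $P=Q^{O(1)}$. Their errors thus lie between $(1+\beta/P)e(T)$ and $Pe(T)$. The continuation after $T$ is the same as after $S$ and $S'$. Hence $v(T)$ exceeds the payoff of every member of $S\cup S'$ by at least
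$$e(T)\big(M\beta/P-|N|P\big)>0.$$
This proves the claim. It also shows that every maximizer of $v$ contains $U$.

Suppose now that the leader first offers a maximizer. If the offer is accepted, the leader receives $v^*$. Otherwise, consider the last invited firm that would refuse after all earlier firms have accepted. Accepting would give it $v^*$, so it receives at least $v^*$ in the continuation. That continuation does not depend on who refused. By the claim, this firm belongs to the leader's eventual coalition, so the leader again receives $v^*$. The leader's equilibrium coalition must therefore be a maximizer. ∎

### A.4 Proof of Lemma 4

We begin with two observations.

**Only cores have size close to $x_j$** If $U\subseteq N_j$ is not a core, then
$$|n(U)/x_j-1|\ge\alpha/2.\tag{8}$$
With no head, the ratio is at most $1/3$. With two or more heads, it is at least $3/2$. With one head of type $t$, it is $\approx u_t+\alpha((r+3)i+i')$, where $i$ and $i'$ are the differences from a core of type $t$ in the numbers of digits and fillers. Since $|i'|\le r+2$, the integer $(r+3)i+i'$ vanishes only for a core. As $1\le u_t\le1+2/s$, (8) follows.

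**The leader's objective** Suppose that $R\subseteq N_{\ge j}$ meets $N_j$, and put $\mu=u^{-1-\beta}$. By Lemma 3, the leader chooses the best set $R'\subseteq R\cap N_{>j}$ to leave behind. Its payoff is
$$W(R')-(M-|R\setminus R'|)\big(n(R)-n(R')\big)^{-\beta}.$$
Add the constant $Mn(R)^{-\beta}-W^*_{j+2}$, multiply by $x_{j+1}^\beta$, and call the result the *score* of $R'$. The term containing $|R\setminus R'|$ is negligible, and so is $n(R')/n(R)$. A first-order expansion and (3) give
$$\operatorname{score}(R')\approx w_{j+1}(R')-\mu s\,\frac{n(R')}{x_{j+1}}\qquad(0\le j<\ell).\tag{9}$$
For $j=\ell$, the same formula holds with $1$ in place of $s$.

We now use downward induction on $j$. By Lemma 3, a nonempty subset of $N_{\ell+1}$ forms one coalition. The bait alone has $W=1$, and a set containing ballast has $W\le sB^{-\beta}<1/2$. This proves (d) for level $\ell+1$.

Let $j\le\ell$, and assume the lemma for all larger indices. For $j<\ell$, formula (9) and the induction hypothesis give the following scores, up to negligible errors.

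| Set left behind | Score |
|---|---|
| $D$-state of level $j+2$ | $0$ |
| calm $G$-state of level $j+1$ | $s(1-\mu)$ |
| $D$-state of level $j+1$ | $su_D(1-\mu)$ |
| $H$-state of level $j+1$ | $(s+1)u_H^{-\beta}-\mu su_H$ |

For $j=\ell$, the empty set scores $\approx0$ and the bait scores $\approx1-\mu$.

**Part (a)** The sizes of the $D$-states of level $j+1$ differ by at most $2^r\delta$. The exact formula in (d) for that level thus gives $w_j\approx0$ for all of them.

For the second statement, apply (d) to $R^+$, or to $R$ itself if $U=\emptyset$. This gives
$$w_j(R)\le|N|\alpha^{-\beta}-\tfrac1{10}(x_j/x_{j+1})^\beta\le-2.$$

**Part (b)** Let $R$ be $j$-calm. The set $R^+$ contains a $D$-state of level $j+2$, which the leader could have left instead. Comparing scores shows that $\mu\le1$ up to a negligible error. By (8), either $U$ is a core or $u\ge1+\alpha/2$.

Let $d=|N_{>j}\setminus R|$. Counting the members of the leader's coalition and using (a), we get
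$$w_j(R)\approx\big(s+|U|-r-1+r_j-d\big)u^{-\beta}.\tag{10}$$

Suppose that $u\ge1+\alpha/2$. The right side of (10) is at most $(s+|U|)u^{-\beta}$, and $|U|\le\min\{2s,u/\alpha\}$. If $u^\beta\ge4$, this is at most $3s/4$. Otherwise it is at most
$$s-s\beta\alpha/4+4^{1/\beta}/\alpha\le s-2,$$
by the choice of $A_0$. This is case 3.

Suppose that $U$ is a core, so that $\mu=1-O(1/s)$. If $d>r_j$, then (10) gives case 2.

If $d\le r_j$ and $R$ is not a state, then $j<\ell$, and $R$ contains an $H$-head and at least $r+1$ digits of level $j+1$. Replacing the core of $R^+$ by an $H$-core gives an $H$-state inside $R$. This changes the score by
$$\approx(s+1)u_H^{-\beta}-su_H-s(1-\mu)(u_D-u_H)=1-\frac{1+\beta}{4}+O(1/s)>0,$$
contradicting Lemma 3.

In the remaining case $R$ is a state, so it contains every $D$-state of level $j+1$. These all have the same number of members. By (d), the leader's payoff from leaving one strictly decreases in its size. Hence $n(R^+)=n^*_{j+1}$ and $W(R^+)=W^*_{j+1}$. The leader's coalition has $s_t$ members and size $y(R)$, which gives case 1.

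**Part (c)** Let $R$ be a state. Then $\mu=1-O(1/s)$, and $\mu\le1$ up to a negligible error. If $R$ has type $D$ or $H$, then also $1-\mu\ge1/(5s)$.

For $j=\ell$, a set containing ballast scores at most $1/2-\mu B$ plus a negligible error, which is below $-1$. Both claims follow.

For $j<\ell$, the leader can leave a $D$-state of level $j+1$ or $j+2$. Parts (a) and (b) at level $j+1$ exclude every other choice except a calm $G$-state:

- A set covered by the second statement of (a) scores below $-1$.
- A set in case 3 scores at most $s-\mu s(1+\alpha/2)<-1$.
- No $H$-core is available, because $R$ has only $r$ digits of level $j+1$.
- A set in case 2, of type $G$ or $D$, scores at least $1/3$ less than a $D$-state of level $j+1$.

If $1-\mu\ge1/(5s)$, the third entry of the table exceeds the first two by at least $s(u_D-1)(1-\mu)\ge1/(10s)$. Thus $R$ is calm.

**Part (d)** The formula for $D$-states follows from (c) and the last paragraph of the proof of (b). On the scale of $w_j$, the value $W_j^*$ corresponds to
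$$\approx su_D=s+\frac2{1+\beta}+O(1/s).$$
An $H$-state has $w_j=s+1-\beta/4+O(1/s)$, and a calm $G$-state has $w_j\approx s$. Since $\frac2{1+\beta}-1+\frac\beta4\ge\frac14$, both fall short by more than $1/10$. By (a) and (b), so does every remaining set. ∎

### A.5 Proof of Lemma 5

We use downward induction on $j$. Let $R$ be a $G$-state of level $j$ with index $z$. By (4), $n(R)-n^*_{j+2}=Z_j+\delta z$. Also, $R$ has $\nu_j$ more members than a $D$-state of level $j+2$.

By Lemma 4(d), the leader prefers the $D$-states of least size within each level. Take as a baseline the payoff from leaving such a state of level $j+2$. By Lemma 4(b)–(d), the only competing choices have the following *exact* gains over this baseline:
$$\Phi_{\nu_j}(Z_j+\delta z;\,k_{j+1},\,y_{j+1})\quad\text{for the best }D\text{-state of level }j+1,\tag{11}$$
$$\Phi_{\nu_j}(Z_j+\delta z;\,s,\,x_{j+1}+\delta z')\quad\text{for a calm }G\text{-state of level }j+1\text{ with index }z'.\tag{12}$$

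If $z\le-1$, then (11) is negative by Lemma 2, so $R$ is not calm.

Let $z=0$. Then (11) lies in $(\delta^2,2\delta^2)$. By induction, $z'\ge0$ in (12). That gain exceeds $3\delta^2$ if $z'=0$ and is negative if $z'\ge1$. Therefore $R$ is calm exactly when it contains no calm $G$-state of level $j+1$ with index zero.

For $j=\ell$ there are no such states, and position $(\ell+1,0)$ is losing.

For $j<\ell$, any $G$-core of level $j+1$ inside $R$ uses all $r$ digits that $R$ has at that level. Their total value is $\sigma'$. The head and the digits of level $j+2$ can be chosen freely. So the $G$-states of level $j+1$ and index zero inside $R$ encode exactly the legal moves from $(j+1,\sigma')$. By induction, one of them is calm if and only if some legal move leads to a losing position. ∎

### A.6 Proof of Theorem 1

Travers (2006) proved that the following problem is PSPACE-complete. Given natural numbers $a_1,\dots,a_n,T$ in binary and quantifiers $\mathsf Q_i\in\{\exists,\forall\}$, decide whether
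$$\mathsf Q_1b_1\in\{0,1\}\cdots\mathsf Q_nb_n\in\{0,1\}:\ \sum_ia_ib_i=T.$$

We turn such a formula into a counter game. Variable $b_i$ becomes a round with set $\{0,a_i\}$, played by the first player if and only if $\mathsf Q_i=\exists$. The last round has set $\{-T\}$ and belongs to the first player. Rounds with set $\{0\}$ are inserted at the start and wherever the alternation requires them. Take $2^r>T+\sum_ia_i$. The first player wins exactly when the formula is true.

Build the market of Section 4, and consider the choice of $F_1$. Formula (9) applies with $j=0$ and $\mu\approx1$, and the only core of level $1$ has type $G$. A $D$-state of level $2$ scores $\approx0$. By Lemma 4(a) and (b), every other choice except a calm $G$-state of level $1$ scores below $-1/3$.

By (4), leaving a calm $G$-state with index $z$ gains exactly $\Phi_{\nu_0}(Z_0;s,x_1+\delta z)$ over the best $D$-state of level $2$. By Lemmas 2 and 5, this gain is positive for $z=0$ and negative otherwise. By Lemma 5, a calm $G$-state of level $1$ with index zero exists if and only if the first player wins.

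If the first player wins, $F_1$ leaves such a state, which contains $F_2$. Then $N$ splits into $\ell+2$ coalitions, since each calm state is followed by a $D$-state of the next level. If the first player loses, $F_1$ recruits all of $N_1$, including $F_2$, and $N$ splits into $\ell+1$ coalitions. The padding firms stay alone in both cases. These conclusions hold in every equilibrium.

The number of firms is polynomial in $r$ and $\ell$. By Lemma 2, all sizes are computable in polynomial time, and the final scaling adds polynomially many bits. Since PSPACE is closed under complement, both problems are PSPACE-hard. ∎

### A.7 Proof of Theorem 2

We first construct a counter game that evaluates $f(i)$ through two comparisons with $i$. We then make the market perform these comparisons.

**A game with two tests** For $\lambda_1,\lambda_2\in\{0,\dots,2^p-1\}$, take a NAND circuit for the predicate
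$$\lambda_2\ge\lambda_1\ \text{ and }\ f(\lambda_1)=1.\tag{13}$$
For bits, $b_3=\mathrm{NAND}(b_1,b_2)$ holds exactly when $b_1+b_2+2b_3+b_4=3$ for some bit $b_4$. Combine these equations, and the requirement that the output be $1$, as the digits of one equation in base $6$. No carries occur. We obtain a linear equation $L=T$ with nonnegative coefficients, which is solvable in the auxiliary bits exactly when (13) holds.

Replace it by
$$4^pL+\lambda_1+2^p\lambda_2+\xi=4^pT+4^p-1,$$
where $\xi$ is a new auxiliary $2p$-bit number. Solvability is unchanged, because $\lambda_1+2^p\lambda_2+\xi\le2(4^p-1)$.

Convert this equation into a counter game as in Section A.6. The first player chooses the bits of $\lambda_1$ and then plays a round $j_1$ with set $\{0\}$. The second player chooses the bits of $\lambda_2$ and then plays a round $j_2$ with set $\{0\}$. Finally, the first player chooses all auxiliary bits. Thus $j_1+2\le j_2<\ell$. At round $j_1$, the lowest $p$ bits of the counter form $\lambda_1$. At round $j_2$, the next $p$ bits form $\lambda_2$.

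In *game $i$*, a move in either of these two *test rounds* is legal only if the corresponding field $\lambda$ of the counter is at least $i$. The first player must therefore choose $\lambda_1\ge i$. If $\lambda_1>i$, the second player wins by choosing $\lambda_2=i$. If $\lambda_1=i$, the second player can pass the test, and every passing choice has $\lambda_2\ge\lambda_1$. Hence the first player wins game $i$ if and only if $f(i)=1$.

**Implementing the tests** Construct the scales at the given $(\gamma,\beta)$ as in Lemma 2, with one change. For $j\in\{j_1,j_2\}$, choose a real $y_{j+1}$ that makes the left side of (2) exactly zero. Estimates (5) and (7) still apply.

At these two points, $\partial_\theta\Phi>0$. For $\theta=\gamma$, this follows from $\partial_M\Phi=Z^{-\beta}-(Z-y)^{-\beta}<0$ and $\partial_\gamma M<0$.

For $\theta=\beta$, put $\rho=y/Z$ and $\bar\rho=y/(Z-y)$. The equation $\Phi=0$ reads $(M-\nu+k)\bar\rho^\beta-(M-\nu)\rho^\beta=k$. Using $\beta\rho^\beta\ln(\bar\rho/\rho)\le\bar\rho^\beta-\rho^\beta$, we obtain
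$$y^\beta\partial_\beta\Phi=k\ln(1/\bar\rho)-(M-\nu)\rho^\beta\ln(\bar\rho/\rho)\ge k\big(\ln(1/\bar\rho)-1/\beta\big).$$
This is positive because $\bar\rho^\beta$ is negligible.

For $j\in\{j_1,j_2\}$, let $\tau_j=\partial_\theta\Phi/\partial_Z\Phi>0$, evaluated at the corresponding point. For $0\le t<p$, add $h\tau_j2^t$ to the size of the level-$j$ digit that represents bit $t$ of the tested field. Determine the heads and $F_1$ as in (4), except that a $G$-state of a test level now satisfies
$$y(R)=x_j+\delta z+h\tau_j(\lambda+\tfrac12),$$
where $\lambda$ is the tested field of its $\sigma$. At levels $j_1-1$ and $j_2-1$, the first condition of (4) holds up to $O(h)$. Neither of these is a test level. The other conditions of (4) remain exact. From here on, the constants in $O(\cdot)$ may depend on the counter game.

Now replace $\theta$ by $\theta-ih$. For small $h$, Lemmas 3 and 4 remain valid, with $W_j^*$ defined at the new parameter. Indeed, their proofs use only the approximate sizes and the identities $n_j^*=n_{j+1}^*+y_j$. The finitely many strict comparisons in Sections A.5 and A.6 also persist.

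The only new comparison concerns (11) at a test level with $z=0$. Taylor's formula gives its value as
$$h\,\partial_\theta\Phi\cdot(\lambda-i+\tfrac12)+O(h^2).$$
For small $h$, this is below $\delta^2$, positive if $\lambda\ge i$, and negative otherwise. Such a state is therefore calm exactly when it passes the test and contains no calm $G$-state of the next level with index zero.

The induction of Section A.5 now shows that a $G$-state with index zero is calm exactly when it encodes a legal move to a losing position of game $i$. By the argument of Section A.6, $F_1$ and $F_2$ share data if and only if $f(i)=0$. There are $K+f(i)$ coalitions, where $K=m-|N|+\ell+1$.

Finally, replace the numbers $x_j,y_j,\tau_j$ by rationals within $h^2$, updating the $Z_j$ accordingly, before determining the sizes. This changes every comparison by $O(h^2)$ and preserves all signs. Scaling then gives integer dataset sizes. ∎
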